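# Safe Online Control with Adversarial Costs and an Unknown Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller in a safety-critical application has to respect its constraints while it is still learning. We study this problem for a linear system whose dynamics, constraint matrix and disturbance distribution are all unknown, and whose costs are chosen by an oblivious adversary. Regret is measured against all safe controllers in steady state, including nonlinear ones. We give an algorithm that, with high probability, never violates the constraint and has regret $\tilde O(\min\{\kappa\sqrt T,T^{2/3}\})$ for strongly convex costs. Here $\kappa$ compares the worst-case and mean-square behavior of the comparator, and it is bounded for all linear controllers. The $T^{2/3}$ bound needs only convexity. If the disturbance has finite Fisher information, the full bound holds in expectation for arbitrary Lipschitz costs, convex or not. A lower bound matches this rate up to logarithmic factors. All regret bounds are polynomial in the dimension, but the algorithm is not computationally efficient.

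## 1 Introduction

Online control extends online convex optimization (OCO) to decisions that have lasting effects. In each round a player applies an input to a dynamical system and pays a cost that was not known in advance (Cohen et al., 2018; Agarwal et al., 2019). In applications such as power systems and robotics, the state and input must also satisfy constraints in every round, even though the model is uncertain. Hutchinson and Alizadeh (2024) showed that, without dynamics, $\sqrt T$ regret is compatible with never violating an unknown constraint. They asked whether their approach carries over to online control.

In this work we determine the optimal regret for a control version of that problem. The player knows a bound on the disturbances and one conservative controller. She does not know the dynamics, the constraint matrix, the disturbance distribution or the future costs. Because the best controller under hard constraints is generally nonlinear, we compare her with every safe controller. Both the comparator class and the disturbance distribution are therefore nonparametric, and a comparator may mix arbitrarily slowly.

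We introduce the algorithm Restrained Planning with Jumps (RPJ) and show that the minimax regret is
$$\tilde\Theta\big(\min\{\kappa\sqrt T,\;T^{2/3}\}\big),$$
where $\kappa$ bounds the *leverage* of the comparator (Definition 2). This holds for strongly convex costs with no regularity condition on the disturbance density. It also holds for all Lipschitz costs when the disturbance has finite Fisher information. The lower bound uses one fixed quadratic cost, a known constraint and a known distribution. Thus adversarial costs and the additional unknowns do not change the rate.

The main technical step is a result on finite decision processes driven by i.i.d. inputs of unknown law (Proposition 2). If the state can be reset at a price, then $\tilde O(\sqrt T)$ regret is attainable without any mixing assumption, with only polylogarithmic dependence on the number of states and actions. This lets us discretize the control problem very finely at almost no cost in regret.

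### 1.1 Related Work

In safe OCO, Chaudhary and Kalathil (2022) obtained $\tilde O(T^{2/3})$ regret for unknown linear constraints with noisy feedback, and Hutchinson et al. (2025) improved this to $\tilde O(\sqrt T)$. Hutchinson and Alizadeh (2024) treat smooth, strongly convex constraints with exact multi-point feedback. We take from them the idea of planning in an optimistic set and then restraining the plan. Our feedback model differs from theirs, as we observe each cost function in full and our constraint is parametric.

For control under hard constraints, Li et al. (2021a) obtain $\tilde O(\sqrt T)$ regret with adversarial convex costs, known dynamics and linear comparators. The results for unknown dynamics concern a fixed quadratic cost. Following Dean et al. (2019), Li et al. (2021b) obtain $\tilde O(T^{2/3})$ regret against linear controllers. Schiffer and Janson (2025) obtain $\tilde O(\sqrt T)$ in one dimension against truncated linear controllers. Hutchinson et al. (2026) obtain $\tilde O(\sqrt T)$ in any dimension for chance constraints, noting that their techniques do not directly apply to robust constraints. A special case of our theorem gives this rate for robust constraints, although without the computational efficiency of those methods.

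Without constraints, Cassel et al. (2022) obtain $\tilde O(\sqrt T)$ regret for adversarial convex costs and unknown dynamics, against linear policies. Xu (2026) competes with general policy classes on a known system by tracking counterfactual trajectories, and our averaging of simulated trajectories is in that spirit. Online learning in Markov decision processes commonly assumes uniform mixing (Even-Dar et al., 2009; Dick et al., 2014). Chandrasekaran and Tewari (2021) study communicating processes with known transitions.

We borrow several other tools. These are online optimization over occupation measures (Dick et al., 2014), lazy coupling of consecutive decisions (Kalai and Vempala, 2005), and enlarged exploration bonuses to offset caution (Pacchiano et al., 2021). We also use the reduction of minimax regret to a Bayesian problem (Bubeck et al., 2015). Lemma 4 is a form of the stability of bagging (Soloff et al., 2024), proved by an information argument like that of Steinke and Zakynthinou (2020). To our knowledge, the new idea is to control the law of the current state conditional on the *unordered* collection of past disturbances.

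## 2 Preliminaries

### 2.1 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbb B$ for the unit ball, $\|z\|_P^2=z^\top Pz$, and $\Pi_{\mathcal W}$ for projection onto $\mathcal W$. Sums of sets are Minkowski sums. A function $f$ is $M$-strongly convex if $f-\frac M2\|\cdot\|^2$ is convex, so $M=0$ means convexity.

For probability laws, $\mathrm{TV}$ is total variation distance, $\mathrm{KL}$ is relative entropy, and $\mathrm{He}^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the Donsker–Varadhan inequality
$$\mathbb E_q Y\le \mathrm{KL}(q\|p)+\log\mathbb E_pe^{Y}.\tag{1}$$

### 2.2 Problem Setup

The state is $x_t\in\mathbb R^n$, with $x_1=0$, and the input is $u_t\in\mathbb R^m$. Let $z_t=(x_t,u_t)$ and $d=n+m$. The matrices $\theta_*=[A\ B]$ and $C\in\mathbb R^{k\times d}$ are unknown. An adversary fixes costs $f_1,\dots,f_T$ before play begins, where $T\ge2$. In round $t$:

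1. the player chooses $u_t$ and pays $f_t(z_t)$;
2. the state moves to $x_{t+1}=\theta_*z_t+w_t$, where the $w_t$ are i.i.d. with unknown law $\mu$ on a known compact convex set $\mathcal W$;
3. the player observes $f_t$, $x_{t+1}$ and a reading $Cz_t+\xi_t$.

Given a known closed convex set $\mathcal K\subseteq\mathbb R^k$, the player must keep every $z_t$ in $\mathcal Z=\{z:Cz\in\mathcal K\}$. The case $C=I$ gives ordinary state and input constraints.

**Definition 1 (Safe controller).** A safe controller is a compact set $\mathcal S\subseteq\mathcal Z$ together with a law $\nu$ on $\mathcal S$, such that:

- for all $z\in\mathcal S$ and $w\in\mathcal W$, there is $u$ with $(\theta_*z+w,u)\in\mathcal S$;
- if $z\sim\nu$ and $w\sim\mu$ are independent, the law of $\theta_*z+w$ is the state marginal of $\nu$.

Any causal policy that is safe forever, for all disturbances in $\mathcal W$, gives such a pair. Take $\mathcal S$ to be the closure of the pairs it can reach, and $\nu$ any weak limit point of its time-averaged laws. The regret against a safe controller is
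$$R_T=\sum_{t=1}^Tf_t(z_t)-\sum_{t=1}^T\int f_t\,d\nu .$$
For a stable linear feedback, the second sum is within a constant of its expected cost from $x_1=0$.

**Definition 2 (Leverage).** Let $\Sigma=\int zz^\top d\nu$. The leverage of a safe controller is the least $\kappa\in[1,\infty]$ with $zz^\top\preceq\kappa^2\Sigma$ for all $z\in\mathcal S$.

### 2.3 Assumptions

The first two assumptions fix the scale and ensure that the disturbances excite the state.

**Assumption 1 (Bounded problem).** We have $\mathcal Z\subseteq\frac12\mathbb B$, and each $f_t:\mathbb R^d\to\mathbb R$ is 1-Lipschitz. Without loss of generality $f_t(0)=0$.

**Assumption 2 (Noise).** The law $\mu$ has mean zero and covariance at least $\sigma^2I$, with $\sigma>0$. The $\xi_t$ are i.i.d., independent of the disturbances, have mean zero and lie in $\mathbb B$.

The next assumption says that zero input is stable and strictly safe, as in Hutchinson et al. (2026). Any known linear feedback with these properties reduces to this case by a change of input variable.

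**Assumption 3 (Safe baseline).** For known $\Gamma\ge1$ and $r\in(0,1]$, the quantities $\sum_{j\ge0}\|A^j\|$, $\|B\|$ and $\|C\|$ are at most $\Gamma$. Moreover, $C(x,0)+r\mathbb B\subseteq\mathcal K$ for all $x\in\mathcal R:=\sum_{j\ge0}A^j\mathcal W$.

The last assumption is optional and is used only to remove convexity of the costs. It holds when $\mu$ has finite Fisher information, meaning that the square root of its density has a square-integrable weak gradient on $\mathbb R^n$.

**Assumption 4 (Smooth noise).** For a known $\gamma$, $\mathrm{He}^2(\mu,\mu(\cdot-v))\le\gamma\|v\|^2$ for all $v$.

From now on, $\tilde O$ hides polynomials in $d,k,\Gamma,1/r,1/\sigma$ and $\log(T/\delta)$, and in $\gamma$ when Assumption 4 is used. Here $\delta\in(0,1/T]$ is the allowed failure probability.

Two examples illustrate leverage. Every safe linear feedback has $\kappa\le1/(2\sigma)$, because $xx^\top\preceq I/4$ and its stationary state has second moment at least $\sigma^2I$.

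Next, suppose that $\mathcal W$ is the support of $\mu$. Then *every* stationary law $\nu$ on $\mathcal Z$, with $\mathcal S=\operatorname{supp}\nu$, is a safe controller of finite leverage. Indeed, each $\theta_*z+w$ lies in the support of the state marginal, and $\mathcal S$ is a bounded subset of the range of $\Sigma$.

## 3 Proposed Algorithm

RPJ estimates the model and builds a finite optimistic copy of it. A *planner* controls this copy and may occasionally jump to an arbitrary state. *Followers* convert the planner's moves into safe inputs. The proofs for this section are in Appendix A. We use the constants
$$\rho=\frac r{16\Gamma^2},\quad h=\frac{\rho}{128\Gamma^3T},\quad h'=\frac{\delta h}{8d^2T},\quad J=\Big\lceil\frac{\log\sqrt T}{\log(1+\rho)}\Big\rceil,\quad \alpha_0=(1+\rho)^{-J},\quad \eta=\frac{\rho\alpha_0}2,$$
$$\beta=\sqrt{n+k}\,\Big(2\Gamma+\sqrt{d\log(1+9\Gamma^4T)+2\log(4(n+k)/\delta)}\Big),\qquad H_0=(16\Gamma^2\beta/\rho)^2 .$$
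Note that $1/(2\sqrt T)\le\alpha_0\le1/\sqrt T$. The tuning parameters are $H\ge H_0$ and $\lambda\in[0,H/2]$.

> **Algorithm 1: Restrained Planning with Jumps (RPJ)**
>
> 1. *Warm-up.* Draw $u_t$ uniformly from $\{\pm\rho/(\Gamma\sqrt m)\}^m$ until $\Lambda_t:=I+\sum_{s<t}z_sz_s^\top\succeq HI$.
> 2. Repeat the following *epoch* until round $T$.
>    - Freeze $\Lambda=\Lambda_t$ and the estimates $\hat\theta,\hat C$. Build the game of Section 3.3 and start the followers of Section 3.4.
>    - *Active rounds.* Play the input (5), then update the planners, followers and weights. Stop once the sum of $\|z_s\|_{\Lambda^{-1}}^2$ over this epoch reaches 1.
>    - *Closing rounds.* For $J$ more rounds, let every follower retreat, keep the weights fixed, and play (5).

### 3.1 Model Estimation

The estimates are $\hat\theta=\sum_{s<t}x_{s+1}z_s^\top\Lambda_t^{-1}$ and $\hat C=\sum_{s<t}(Cz_s+\xi_s)z_s^\top\Lambda_t^{-1}$. Their accuracy at $z$ is measured by the norm $b(z)=\beta\|z\|_{\Lambda^{-1}}$. After the warm-up, $b(z)\le\rho\|z\|/(16\Gamma^2)$.

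**Proposition 1 (Estimation).** Under Assumptions 1–3, with probability at least $1-\delta/2$, the warm-up lasts $\tilde O(H)$ rounds and every epoch satisfies
$$\|(\hat\theta-\theta_*)z\|\le b(z)\quad\text{and}\quad\|(\hat C-C)z\|\le b(z)\qquad\text{for all }z.\tag{2}$$

### 3.2 Planning with Jumps

We first describe the planner in an abstract game. There are finite sets $X$ of states, $Z$ of moves and $W$ of letters. There are also a surjection $\operatorname{st}:Z\to X$ and a map $\operatorname{next}:Z\times W\to X$.

In round $t$ the planner picks any move $\zeta_t$. The environment then reveals a loss function $\ell_t:Z\to\{0,1/T,\dots,1\}$ and a letter $w_t$. A *jump* occurs when $\operatorname{st}(\zeta_{t+1})\ne\operatorname{next}(\zeta_t,w_t)$. For a price $D\ge1$, the planner pays
$$\mathrm{Cost}=\sum_{t=1}^T\ell_t(\zeta_t)+D\cdot(\text{number of jumps}).$$

For laws $\nu$ on $Z$ and $\mu$ on $W$, let $\operatorname{def}_\mu(\nu)$ be the total variation distance between the laws of $\operatorname{st}(\zeta)$ and $\operatorname{next}(\zeta,w)$ under $\nu\otimes\mu$. This defect is zero exactly when $\nu$ is stationary.

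The environment may react to the planner's moves. We call it *$(\mu,K)$-regular* if there is a law $\mathcal L$ on loss sequences such that, against every deterministic planner,
$$\mathrm{KL}\big(\operatorname{law}(\ell_{1:T},w_{1:T})\,\big\|\,\mathcal L\otimes\mu^{\otimes T}\big)\le K .$$

**Proposition 2 (Planning with jumps).** Fix the game and $K\ge0$, and let $L=K+\log(6T|Z|)$. There is a randomized planner, not depending on $\mu$, such that for every $\mu$, every $(\mu,K)$-regular environment and every $\nu$,
$$\mathbb E\Big[\mathrm{Cost}-\sum_{t=1}^T\langle\ell_t,\nu\rangle\Big]\le DT\operatorname{def}_\mu(\nu)+c_0DL^2\sqrt T,\tag{3}$$
where $c_0$ is an absolute constant. For fixed losses and i.i.d. letters, (3) also holds with probability at least $1-e^{-K}$ over the letters, with the expectation taken only over the planner's randomness.

The planner is an optimal mixture of the finitely many deterministic planners.

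### 3.3 Optimistic Sets

Let $[\cdot]$ round each coordinate to a grid of spacing $h/\sqrt d$. The grid has a uniformly random offset, drawn once at the start. Rounding moves a vector by at most $h$. The letters are $W=\{[w]:w\in\mathcal W\}$, and the *levels* are the numbers $(1+\rho)^{-j}$ for $0\le j\le J$.

For each level $\alpha$, let $Z_\alpha$ be the largest set of grid points $z\in\mathbb B$ such that
$$b(z)\le\rho\alpha/8,\qquad\operatorname{dist}(\hat Cz,\mathcal K)\le\rho\alpha,\tag{4}$$
and such that, for every $w\in W$, the point $[\hat\theta z+w]$ is the state part of some element of $Z_\alpha$. These requirements are preserved under unions. Hence $Z_\alpha$ is well defined and increases with $\alpha$.

The moves of the game are the pairs $(\alpha,z)$ with $z=(x,u)\in Z_\alpha$. We set
$$\operatorname{st}(\alpha,z)=(\alpha,x),\qquad\operatorname{next}((\alpha,z),w)=(\alpha,[\hat\theta z+w]),\qquad D=2J.$$
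If there are no moves, the player uses zero input from then on. To reward exploration, put
$$g_t(z)=f_t(z)-\lambda\|z\|_{\Lambda^{-1}}^2 .$$
This function is 2-Lipschitz on $\mathbb B$ and vanishes at $0$. The loss $\ell_t(\alpha,z)$ is $(g_t(z)+3\alpha+2)/7$, rounded down to a multiple of $1/T$.

### 3.4 Followers

The true disturbance is not observed. A *hypothesis* $\theta$ reconstructs it as the letter
$$\hat w_t=[\Pi_{\mathcal W}(x_{t+1}-\theta z_t)],$$
which is passed to a planner together with $\ell_t$.

The follower of that planner holds a move $(a_t,\tilde z_t)$. It starts at level 1, at the planner's first point. Let $x^+=[\hat\theta\tilde z_t+\hat w_t]$, and let $(\alpha,z)$ be the planner's next move. The follower updates as follows.

- **Advance.** If $a_t=1$, or if $a_t\ge\alpha$ and $z$ has state part $x^+$, set $\tilde z_{t+1}=z$ and $a_{t+1}=\max\{\alpha,a_t/(1+\rho)\}$.
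- **Retreat.** Otherwise, choose $\tilde z_{t+1}\in Z_{a_t}$ with state part $x^+$ by a fixed rule, and set $a_{t+1}=\min\{1,(1+\rho)a_t\}$.

With $\mathbb A_t$ denoting a weighted average over followers, the player uses
$$u_t=\text{the input part of }\ \mathbb A_t\big[(1-a_t)\tilde z_t\big].\tag{5}$$
The algorithm has two variants, which differ in this average.

The **sampled variant** uses the single hypothesis $\hat\theta$, one draw of the randomized planner, and hence one follower. It takes $K=\log T+4(\gamma\beta^2+1)(2+\log(T|W|))$.

The **averaged variant** takes $K=\log(4T^2/\delta)$. Its hypotheses are all matrices with entries in $(h'/d)\mathbb Z$ that satisfy $\|(\theta-\hat\theta)\Lambda^{1/2}\|\le2\beta$. It runs one follower for each hypothesis and each deterministic planner. That follower has weight $q_t(\theta)$ times the probability of its planner. The law $q_t$ starts uniform in each epoch and is updated by
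$$q_{t+1}(\theta)\propto q_t(\theta)e^{-\eta\bar\ell_t(\theta)},$$
where $\bar\ell_t(\theta)$ is the mean of $\ell_t(a_t,\tilde z_t)$ over the followers of $\theta$.

### 3.5 Validity and Safety Guarantee

Safety does not depend on the quality of the planner. Let $\mathcal E=\sum_{j\ge0}A^j\mathbb B$ and $\mathcal Y=\mathcal R+8\rho\mathcal E$. These sets are used only in the analysis.

**Proposition 3 (Validity and safety).** Let Assumptions 1–3 hold. The warm-up is safe and ends in $\mathcal Y$. If an epoch starts in $\mathcal Y$ and satisfies (2), then its game has at least one move. Moreover, whatever the planners do, every round of the epoch satisfies
$$z_t=\mathbb A_t\big[(1-a_t)\tilde z_t+a_t(y_t,0)\big]\in\mathcal Z\quad\text{for some }y_t\in\mathcal Y,\tag{6}$$
and the next epoch starts in $\mathcal Y$.

## 4 Regret Analysis

We now state the main result. Its full proof is in Appendix B.

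**Theorem 1.** Let Assumptions 1–3 hold. With probability at least $1-\delta$, RPJ satisfies $z_t\in\mathcal Z$ in every round. Fix any safe controller, let $\kappa$ be its leverage, and put
$$\mathcal B=\sqrt T+H+T\min\Big\{\frac{\kappa^2}{\lambda},\frac1{\sqrt H}\Big\}.$$

**(a)** Suppose the costs are $M$-strongly convex on $\mathbb B$, with $M\in[0,1]$. The averaged variant with $\lambda=MH/2$ has $R_T\le\tilde O(\mathcal B)$ with probability at least $1-\delta$. In particular, $H=H_0+\min\{\kappa\sqrt{T/M},T^{2/3}\}$ gives
$$R_T\le\tilde O\big(\min\{\kappa\sqrt{T/M},\,T^{2/3}\}\big).$$

**(b)** Suppose Assumption 4 holds. For arbitrary Lipschitz costs, the sampled variant with $\lambda=H/2$ has $\mathbb ER_T\le\tilde O(\mathcal B)$. In particular, $H=H_0+\min\{\kappa\sqrt T,T^{2/3}\}$ gives
$$\mathbb ER_T\le\tilde O\big(\min\{\kappa\sqrt T,\,T^{2/3}\}\big).$$

**(c)** Suppose $A,B,C$ are known, while $\mu$ is unknown. For arbitrary Lipschitz costs, and without Assumption 4, a version of RPJ is always safe and has $\mathbb ER_T\le\tilde O(\sqrt T)$ uniformly over safe controllers.

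Knowledge of $\kappa$ is not needed for a $\sqrt T$ rate. The choice $H=H_0+\sqrt T$ gives $\tilde O(\kappa^2\sqrt T/M)$ in (a) and $\tilde O(\kappa^2\sqrt T)$ in (b), for every comparator.

**Proof sketch.** The comparator can be copied into the finite game at a level proportional to its largest uncertainty $\bar b=\max_{z\in\mathcal S}b(z)$. Running at that level costs order $\bar b$ per round. In return, the copy earns the bonus $\lambda\operatorname{tr}(\Lambda^{-1}\Sigma)\ge\lambda\bar b^2/(\beta\kappa)^2$. The net cost is therefore $\tilde O(\kappa^2/\lambda)$ per round, while the player's own total bonus is $\tilde O(\lambda)$.

It remains to compete with the copy, although the reconstructed letters are not i.i.d. In (a), one hypothesis recovers the rounded disturbances exactly, and exponential weights competes with it. In (b), the total dependence of the letters on the player is $\tilde O(1)$ in relative entropy, which Proposition 2 allows.

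### 4.1 Supporting Lemmas

The first lemma constructs the copy. Let $\mu'$ be the law of $[w]$ for $w\sim\mu$, given the grid offset.

**Lemma 1.** Let Assumptions 1–3 and (2) hold, and let $(\mathcal S,\nu)$ be a safe controller. There is a law $\nu'$ on moves with $\operatorname{def}_{\mu'}(\nu')=0$ such that, for every 2-Lipschitz $g$ on $\mathbb B$,
$$\int(g(z)+3\alpha)\,d\nu'\le\int g\,d\nu+P\bar b+\frac7{\sqrt T},\qquad P=\frac{104\Gamma^2}\rho .$$

The second lemma explains the price $D=2J$.

**Lemma 2.** On any initial segment of an epoch's active rounds, a follower's move differs from its planner's move in at most $2J(1+\text{number of jumps})$ rounds.

## 5 Lower Bound

The dependence on $\kappa$ and $T$ in Theorem 1 cannot be improved. The proof is in Appendix C.

**Theorem 2.** There are absolute constants $c,\kappa_0,T_0>0$ with the following property. For all $\kappa\ge\kappa_0$ and $T\ge T_0$, there are two systems with $n=3$, $m=2$ and $C=I$ that satisfy Assumptions 1–4 with absolute constants. They share a box $\mathcal K$, a law $\mu$, and a time-invariant cost that is quadratic and $c$-strongly convex on $\mathbb B$.

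Any player whose violation probability is at most $T^{-4}$ on both systems has, on the first,
$$\mathbb ER_T\ge c\min\{\kappa\sqrt T,T^{2/3}\}$$
against a safe controller of leverage at most $\kappa$.

## 6 Conclusion

We have determined the optimal regret of safe online control against all safe controllers, with adversarial costs and an unknown model, when the costs are strongly convex or the noise is smooth. One statistical case remains open. For merely convex costs and non-smooth noise, our $\tilde O(T^{2/3})$ bound is optimal in the worst case, but we do not know whether bounded leverage improves it. The other main question is computational, since the planner comes from a very large zero-sum game.

## Appendix A. Proofs from Section 3

### A.1 Proof of Proposition 1

The algorithm always has $\|u_t\|\le1$, and $\mathcal W\subseteq\mathcal R\subseteq\frac12\mathbb B$. Hence $\|z_t\|\le3\Gamma^2$ always.

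Theorem 2 of Abbasi-Yadkori et al. (2011) concerns ridge regression with regularizer $I$ and conditionally 1-sub-Gaussian noise. It states that, with probability at least $1-\delta'$, the estimate of a vector $v$ has $\Lambda_t$-norm error at most $\|v\|+\sqrt{\log\det\Lambda_t+2\log(1/\delta')}$ for all $t$. Apply it to the $n+k$ rows of $\theta_*$ and $C$ with $\delta'=\delta/(4(n+k))$. This gives (2) with probability at least $1-\delta/4$.

Under the warm-up inputs, $\mathbb E[z_tz_t^\top\mid z_{<t}]\succeq\sigma_0^2I$ for $t\ge2$, where $\sigma_0=\min\{\sigma,\rho/(\Gamma\sqrt m)\}$. For a fixed $N$, entrywise application of Azuma's inequality gives
$$\Lambda_{N+2}\succeq\Big(N\sigma_0^2-O\big(d\Gamma^4\sqrt{N\log(d/\delta)}\big)\Big)I$$
with probability at least $1-\delta/4$. The right side is at least $HI$ for some $N=\tilde O(H)$. ∎

### A.2 Proof of Proposition 2

In this subsection $\mu$ denotes a law on letters. For $\ell\in[0,1]^Z$, let
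$$\operatorname{val}(\ell,\mu)=\min_\nu\{\langle\ell,\nu\rangle+D\operatorname{def}_\mu(\nu)\}.$$
The first lemma shows that only $|Z|$ expectations are needed to estimate this value.

**Lemma 3.** For each $(\ell,\mu)$ there are functions $V_\zeta:W\to[0,D]$, indexed by $\zeta\in Z$, such that for every law $\hat\mu$,
$$|\operatorname{val}(\ell,\hat\mu)-\operatorname{val}(\ell,\mu)|\le e(\hat\mu):=\max_\zeta|\langle V_\zeta,\hat\mu-\mu\rangle| .$$

*Proof.* For $V\in[0,D]^X$, put $V_\zeta=V(\operatorname{next}(\zeta,\cdot))$, $Q(\zeta)=\ell(\zeta)+\langle V_\zeta,\mu\rangle$ and $j=\min Q$. By Brouwer's theorem, some $V$ satisfies
$$V(x)=\min\Big\{D,\ \min_{\operatorname{st}(\zeta)=x}Q(\zeta)-j\Big\}\quad\text{for all }x.$$
Then $Q(\zeta)\ge j+V(\operatorname{st}\zeta)$. Integrating against any $\nu$ gives $\langle\ell,\nu\rangle+D\operatorname{def}_{\hat\mu}(\nu)\ge j-e(\hat\mu)$.

Conversely, every $x$ has a move $\zeta(x)$ with
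$$Q(\zeta(x))+D\mathbf 1\{\operatorname{st}\zeta(x)\ne x\}\le j+V(x).$$
Let $\pi$ be a stationary law of the finite chain $x\mapsto\operatorname{next}(\zeta(x),w)$ with $w\sim\hat\mu$. Let $\nu$ be the law of $\zeta(x)$ for $x\sim\pi$. Its defect under $\hat\mu$ is at most $\pi\{x:\operatorname{st}\zeta(x)\ne x\}$. Integrating the last display against $\pi$ gives $\operatorname{val}(\ell,\hat\mu)\le j+e(\hat\mu)$. Finally, taking $\hat\mu=\mu$ in both bounds shows that $j=\operatorname{val}(\ell,\mu)$. ∎

**Lemma 4.** Let $2N\le t\le4N$, and let $S$ be a uniform $N$-element subset of $\{1,\dots,t\}$.

(i) Let $\zeta$ be any $Z$-valued random variable. Let $p^{+i}$ and $p^{-i}$ be its laws given $i\in S$ and $i\notin S$. Then
$$\frac1t\sum_i\mathrm{TV}(p^{+i},p^{-i})\le2\sqrt{\log((t+1)|Z|)/t}.$$

(ii) For real $\Phi(S)$, the numbers $y_i=\mathbb E[\Phi\mid i\notin S]-\mathbb E\Phi$ satisfy $\sum_iy_i=0$ and $\sum_iy_i^2\le2\operatorname{Var}\Phi$.

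*Proof.* Let $\chi_i=\mathbf 1\{i\in S\}$ and $q=N/t\in[\frac14,\frac12]$. Write $\operatorname{Ent}$ for entropy and $I$ for mutual information. The standard bound $\binom tN\ge e^{t\operatorname{Ent}(\chi_1)}/(t+1)$ gives
$$\sum_iI(\chi_i;\zeta)\le\sum_i\operatorname{Ent}(\chi_i)-\operatorname{Ent}(S\mid\zeta)\le\log(t+1)+I(S;\zeta)\le\log((t+1)|Z|).$$
By Pinsker's inequality, $2q(1-q)\mathrm{TV}(p^{+i},p^{-i})\le\sqrt{I(\chi_i;\zeta)/2}$. Cauchy–Schwarz now proves (i).

For (ii), note that $y_i=-\operatorname{Cov}(\Phi,\chi_i)/(1-q)$. These sum to zero because $\sum_i\chi_i$ is constant. The covariance matrix of $\chi$ has norm $q(1-q)t/(t-1)$, so $\sum_iy_i^2\le\frac q{1-q}\frac t{t-1}\operatorname{Var}\Phi\le 2\operatorname{Var}\Phi$. ∎

We now prove the proposition in five steps.

**Step 1: reduction to a known prior.** A *scenario* consists of $\mu$, a $(\mu,K)$-regular environment with its law $\mathcal L$, and a comparator $\nu$. There are finitely many deterministic planners and the payoffs are bounded. By the minimax theorem, it suffices to fix a finitely supported prior on scenarios and find a planner that satisfies (3) on average over the prior.

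For any randomized planner, let $\mathbb Q$ be the joint law of the scenario and the play. Let $\mathbb P$ be the corresponding law when each environment is replaced by $\mathcal L\otimes\mu^{\otimes T}$. Regularity and convexity give $\mathrm{KL}(\mathbb Q\|\mathbb P)\le K$. Expectations below are under $\mathbb Q$ unless stated otherwise.

**Step 2: the order of the letters carries little information.** Let $\mathcal M_t$ be the multiset $\{w_1,\dots,w_{t-1}\}$. Put $\mathcal G_t=(\ell_{<t},\mathcal M_t)$ and $o_t=(\ell_t,w_t)$.

Under $\mathbb P$, the posterior of the scenario given $(\zeta_{\le t},o_{<t})$ is proportional to the prior times $\mathcal L(\ell_{<t})\prod_{s<t}\mu(w_s)$. Hence the conditional law of $o_t$ depends only on $\mathcal G_t$. The chain rule gives
$$\sum_tI_{\mathbb Q}(\zeta_t;o_t\mid\mathcal G_t)\le\sum_t\mathbb E\,\mathrm{KL}\big(\mathbb Q(o_t\mid\zeta_{\le t},o_{<t})\,\big\|\,\mathbb P(o_t\mid\mathcal G_t)\big)\le K .$$

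Next, let $\mathcal H_t$ consist of the scenario, all the losses, $\mathcal M_{t+1}$ and $w_{>t}$. Under $\mathbb P$, the law of $w_t$ given $\mathcal H_t$ is the empirical law $\hat\mu_t$ of $w_1,\dots,w_t$. Revealing the letters backwards in time, the chain rule gives
$$\sum_t\mathbb EK_t\le K,\qquad K_t:=\mathrm{KL}\big(\mathbb Q(w_t\mid\mathcal H_t)\,\big\|\,\hat\mu_t\big).\tag{7}$$
Define
$$\iota_t=\mathbb E\,\mathrm{TV}\big(\mathbb Q(\zeta_t\mid\mathcal G_t,o_t),\mathbb Q(\zeta_t\mid\mathcal G_t)\big)+\mathbb E\,\mathrm{TV}\big(\mathbb Q(w_t\mid\mathcal G_{t+1}),\hat\mu_t\big).$$
Since $\mathcal H_t$ determines $\mathcal G_{t+1}$, convexity, Pinsker's inequality and Cauchy–Schwarz give $\sum_t\iota_t\le\sqrt{2TK}$.

**Step 3: construction of the planner.** Split the rounds $t\ge3$ into blocks $\{t\le T:2N<t\le4N\}$, for $N=1,2,4,\dots$. Fix a block $\{t_0,\dots,t_1\}$. For a sample $S$ of $N$ letters, with empirical law $\hat\mu_S$, put
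$$F_t^S(p)=\langle\ell_t,p\rangle+D\operatorname{def}_{\hat\mu_S}(p),\qquad \Phi_t^S=\min_p\Big\{\sum_{s=t_0}^{t-1}F_s^S(p)+D\sqrt N\sum_\zeta p(\zeta)\log p(\zeta)\Big\},$$
where $p$ ranges over laws on $Z$. Let $\nu_t^S$ be the minimizer. In the $\ell_1$ norm, each $F_t^S$ is convex and $2D$-Lipschitz, and the regularizer is $D\sqrt N$-strongly convex. Therefore
$$\|\nu_{t+1}^S-\nu_t^S\|_1\le\frac2{\sqrt N},\qquad F_t^S(\nu_t^S)\le\Phi_{t+1}^S-\Phi_t^S+\frac{4D}{\sqrt N}.\tag{8}$$

Let $U_t$ denote the average over all $N$-element subsamples $S$ of $w_1,\dots,w_{t-1}$. The *target* is $p_t=U_t[\nu_t^S]$, which is a function of $\mathcal G_t$. For $t\le2$, let $p_t$ be uniform.

We define the planner inductively so that $\mathbb Q(\zeta_t\mid\mathcal G_t)=p_t$. Suppose it is defined through round $t$. Since the prior is known, the conditional law $r_t$ of $\operatorname{next}(\zeta_t,w_t)$ given $\mathcal G_{t+1}$ is then determined. Take a maximal coupling of $r_t$ with the state marginal of $p_{t+1}$. The planner draws its new state from this coupling, given $\operatorname{next}(\zeta_t,w_t)$. It then draws $\zeta_{t+1}$ from $p_{t+1}$ conditioned on that state.

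This maintains the required conditional law. The jump probability is the expected total variation distance between the two coupled laws.

**Step 4: the cost of one round.** Condition on $\mathcal G_{t+1}$, and list its multiset as $v_1,\dots,v_t$. Draw a uniform $N$-element subsample $S$ and then $\zeta\sim\nu_t^S$. Define $p^{\pm i}$ as in Lemma 4. If $w_t=v_i$, then $p_t=p^{-i}$.

The pairs $(\mathcal G_{t+1},w_t)$ and $(\mathcal G_t,o_t)$ determine each other. Thus the conditional law of $(\zeta_t,w_t)$ is, in expected total variation, within $\iota_t$ of $\frac1t\sum_ip^{-i}\otimes\delta_{v_i}$. By Lemma 4(i), it is therefore within $\iota_t+2\sqrt{L/N}$ of
$$\frac1t\sum_ip^{+i}\otimes\delta_{v_i}=U_{t+1}\big[\nu_t^S\otimes\hat\mu_S\big].$$

Under this last law, the mean loss is $U_{t+1}\langle\ell_t,\nu_t^S\rangle$. By (8), its next-state law is within $U_{t+1}[\operatorname{def}_{\hat\mu_S}(\nu_t^S)]+1/\sqrt N$ of the state marginal of $p_{t+1}$, provided $t<t_1$. Using (8) again, the expected loss in round $t$, plus the expected price of a jump after it, is at most
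$$\mathbb E\,U_{t+1}\big[\Phi_{t+1}^S-\Phi_t^S\big]+2D\iota_t+9D\sqrt{L/N}+D\mathbf 1\{t=t_1\}.\tag{9}$$

**Step 5: summation.** Put $Y_t=(U_t-U_{t+1})[\Phi_t^S]$. Since $\Phi_{t_0}^S=-D\sqrt N\log|Z|$,
$$\sum_{t=t_0}^{t_1}U_{t+1}[\Phi_{t+1}^S-\Phi_t^S]=U_{t_1+1}[\Phi_{t_1+1}^S]+D\sqrt N\log|Z|+\sum_{t=t_0}^{t_1}Y_t.\tag{10}$$
Let $\ell^{(t)}$ be the mean of $\ell_{t_0},\dots,\ell_{t-1}$, taken to be zero if $t=t_0$. Then
$$-D\sqrt N\log|Z|\le\Phi_t^S-(t-t_0)\operatorname{val}(\ell^{(t)},\hat\mu_S)\le0,\qquad t-t_0\le2N.\tag{11}$$

To bound $Y_t$, condition on $\mathcal H_t$ and apply Lemma 3 to $(\ell^{(t)},\hat\mu_t)$. By Hoeffding's inequality for sampling without replacement, a uniform subsample satisfies $e(\hat\mu_S)>Ds$ with probability at most $2|Z|e^{-2Ns^2}$. Hence the mean of $e(\hat\mu_S)^2$ is at most $D^2L/(2N)$. By (11), $\operatorname{Var}_S\Phi_t^S\le6D^2L^2N$.

Put $\Delta=4DL\sqrt N$. If $w_t=v_i$, then $Y_t$ equals the number $y_i$ of Lemma 4(ii). These numbers satisfy $\sum_iy_i=0$ and $\sum_iy_i^2\le\Delta^2$. Using (1) and the bound $e^s\le1+s+s^2$ for $|s|\le1$,
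$$\mathbb E[Y_t\mid\mathcal H_t]\le\Delta\Big(K_t+\log\frac1t\sum_ie^{y_i/\Delta}\Big)\le\Delta\Big(K_t+\frac1t\Big).$$
By (7), the sum of $\mathbb EY_t$ over the block is at most $\Delta(K+1)$.

For the first term on the right of (10), apply Lemma 3 to $(\ell^{(t_1+1)},\mu)$. Under $\mathbb P$, given the scenario and the losses, the letters at any $N$ fixed positions are i.i.d. with law $\mu$. Hoeffding's lemma gives
$$\mathbb E_{\mathbb P}\exp\big(s\,e(\hat\mu_S)\big)\le2|Z|\exp\big(s^2D^2/(8N)\big)\qquad(s>0).$$
Optimizing $s$ in (1) yields $\mathbb E\,e(\hat\mu_S)\le D\sqrt{L/N}$. By (11),
$$\mathbb E\,U_{t_1+1}[\Phi_{t_1+1}^S]\le\mathbb E\sum_{t=t_0}^{t_1}\big(\langle\ell_t,\nu\rangle+D\operatorname{def}_\mu(\nu)\big)+2D\sqrt{LN}.$$

Together with (9) and (10), these estimates bound the excess cost of the block by $O(DL^2\sqrt N)+2D\sum_{t=t_0}^{t_1}\iota_t$. The first two rounds, and the jumps after them, cost at most $4D$. Summing over blocks proves (3).

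For the last claim, suppose that the set of letter sequences on which the bound fails has probability greater than $e^{-K}$. Conditioning $\mu^{\otimes T}$ on this set gives a $(\mu,K)$-regular environment that contradicts (3). ∎

### A.3 Proof of Proposition 3

We have $A\mathcal E+\mathbb B=\mathcal E\subseteq\Gamma\mathbb B$. Assumptions 1 and 3 therefore give
$$A\mathcal Y+\mathcal W+8\rho\mathbb B=\mathcal Y,\qquad C(y,0)+8\rho\mathbb B\subseteq\mathcal K\ \ (y\in\mathcal Y),\qquad 0\in\mathcal Y\subseteq\tfrac12\mathbb B.\tag{12}$$
Warm-up inputs have norm $\rho/\Gamma$, so the first claim follows. The zero input is a safe controller, so Lemma 1 supplies a move. The proof of that lemma does not use this proposition.

We prove the representation in (6) by induction. It holds at the start of the epoch, when all levels equal 1. Suppose it holds in round $t$. By (2) and (4), each follower has $\operatorname{dist}(C\tilde z_t,\mathcal K)\le2\rho a_t$. By (12), $C$ maps each term of the average in (6) into $\mathcal K$. Hence $z_t\in\mathcal Z$.

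Let $\bar a_t=\mathbb A_t[a_t]$. Since $b$ is a norm,
$$b(z_t)\le\rho\bar a_t/8+\bar a_t\,b((y_t,0))\le\rho\bar a_t/4.$$
Every hypothesis satisfies $\|(\theta-\theta_*)z_t\|\le3b(z_t)$, so $\|\hat w_t-w_t\|\le3b(z_t)+h$.

Write $\tilde x_{t+1}$ for the state part of $\tilde z_{t+1}$. Each follower has $|a_{t+1}-a_t|\le\rho a_t$, and $\tilde x_{t+1}=[\hat\theta\tilde z_t+\hat w_t]$ unless $a_t=1$. In either case,
$$\big\|(1-a_t)(\theta_*\tilde z_t+w_t)-(1-a_{t+1})\tilde x_{t+1}\big\|+|a_{t+1}-a_t|\le b(\tilde z_t)+3b(z_t)+2h+2\rho a_t .$$
The $\mathbb A_t$-average of the right side is at most $3\rho\bar a_t$, because $2h\le\rho\alpha_0/8$. Changing the weights adds at most $2\|q_{t+1}-q_t\|_1\le4\eta\le2\rho\bar a_t$. Consequently
$$x_{t+1}=\mathbb A_{t+1}[(1-a_{t+1})\tilde x_{t+1}]+\bar a_t(Ay_t+w_t)+e,\qquad\|e\|+|\bar a_{t+1}-\bar a_t|\le5\rho\bar a_t .$$
The representation thus holds in round $t+1$ with
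$$y_{t+1}=Ay_t+w_t+\frac{e+(\bar a_t-\bar a_{t+1})(Ay_t+w_t)}{\bar a_{t+1}} .$$
The fraction has norm at most $5\rho/(1-5\rho)<8\rho$, so $y_{t+1}\in\mathcal Y$ by (12).

After $J$ retreats all levels equal 1. The state is then in $\mathcal Y$ and the input is zero, so the next epoch starts in $\mathcal Y$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Supporting Lemmas

**Proof of Lemma 1.** Put $\varepsilon=2\bar b+8\Gamma h$, so that $\varepsilon\le\rho/(8\Gamma^2)$. Let $\alpha$ be the least level that is at least $8\Gamma^2\varepsilon/\rho$. Then $\alpha\le\alpha_0+16\Gamma^2\varepsilon/\rho$.

Call a grid point $z'=(x',[u])$ a *shadow* of $z=(x,u)\in\mathcal S$ if $x'-x\in\varepsilon\mathcal E$. A shadow satisfies
$$\|z'-z\|\le2\Gamma\varepsilon,\qquad b(z')\le\bar b+\varepsilon/4\le\varepsilon,\qquad\operatorname{dist}(\hat Cz',\mathcal K)\le3\Gamma^2\varepsilon .$$
It therefore lies in $\mathbb B$ and satisfies (4). For $w\in\mathcal W$,
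$$[\hat\theta z'+[w]]-(\theta_*z+w)=A(x'-x)+e,\qquad\|e\|\le b(z')+\Gamma h+2h\le\varepsilon .$$
This difference lies in $\varepsilon\mathcal E$. By Definition 1, $[\hat\theta z'+[w]]$ is the state part of another shadow. Hence all shadows belong to $Z_\alpha$.

Now run the true system from $z_1\sim\nu$, drawing each later input from the conditional law of $u$ given $x$ under $\nu$. Then $z_t\sim\nu$ for all $t$. Define shadows by
$$x_1'=[x_1],\qquad z_t'=(x_t',[u_t]),\qquad x_{t+1}'=[\hat\theta z_t'+[w_t]].$$
Let $\nu'$ be a limit point of the time-averaged laws of $(\alpha,z_t')$. Since $w_t$ is independent of $z_t'$, this law has zero defect. Finally,
$$\int(g+3\alpha)\,d\nu'-\int g\,d\nu\le4\Gamma\varepsilon+3\alpha_0+48\Gamma^2\varepsilon/\rho\le P\bar b+7/\sqrt T.\qquad∎$$

**Proof of Lemma 2.** After at most $J$ consecutive retreats the level is 1, and the next step is an advance. Once a follower advances, it keeps advancing until the planner jumps. After at most $J$ advances it has the planner's level as well as its point. So every disagreement occurs within $2J$ rounds of a jump or of the start of the epoch. ∎

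### B.2 Proof of Theorem 1

Safety follows from Propositions 1 and 3.

Call an epoch *good* if (2) holds in it and in all earlier epochs. This is determined by the history at its start. Each completed epoch at least doubles $\det\Lambda$, because $\det(I+G)\ge1+\operatorname{tr}G$ for $G\succeq0$. Hence there are at most $1+d\log_2(1+T)$ good epochs. On the event of Proposition 1, the warm-up and closing rounds contribute $\tilde O(H)$ to the regret.

Fix a good epoch with active rounds $\mathcal T$, take $\nu'$ from Lemma 1, and put
$$G_{\mathcal T}=\sum_{t\in\mathcal T}\Big(\mathbb A_t[\ell_t(a_t,\tilde z_t)]-\langle\ell_t,\nu'\rangle\Big).$$
In (a), $g_t$ is convex on $\mathbb B$, because $\lambda\Lambda^{-1}\preceq\frac M2I$. In (b) there is only one follower. In both cases, (6) and the Lipschitz bound give
$$g_t(z_t)\le\mathbb A_t[g_t(\tilde z_t)+3a_t].$$
The stopping rule gives $\sum_{t\in\mathcal T}\|z_t\|_{\Lambda^{-1}}^2\le2$. Lemma 1 therefore yields
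$$\sum_{t\in\mathcal T}\Big(f_t(z_t)-\int f_t\,d\nu\Big)\le7G_{\mathcal T}+7+2\lambda+|\mathcal T|\Big(P\bar b-\lambda\operatorname{tr}(\Lambda^{-1}\Sigma)+\frac7{\sqrt T}\Big).$$

We have $\bar b\le\beta/\sqrt H$, and Definition 2 gives $\bar b^2\le\beta^2\kappa^2\operatorname{tr}(\Lambda^{-1}\Sigma)$. Thus
$$P\bar b-\lambda\operatorname{tr}(\Lambda^{-1}\Sigma)\le\min\Big\{\frac{P^2\beta^2\kappa^2}{4\lambda},\frac{P\beta}{\sqrt H}\Big\}.$$
It remains to show that $G_{\mathcal T}\le\tilde O(\sqrt T)$, with high probability for (a) and in conditional expectation for (b).

**Part (a).** By (2), some hypothesis $\theta^\circ$ satisfies $\|\theta^\circ-\theta_*\|\le h'$. Because the grid offset is uniform, the probability that any coordinate of any $w_t$ is within $h'$ of a rounding boundary is at most $2nT\sqrt d\,h'/h\le\delta/4$. Outside this event, $\theta^\circ$ produces exactly the letters $[w_t]$.

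Condition on the history at the start of the epoch, including the grid offset. The future letters $[w_t]$ are i.i.d. with law $\mu'$, and the losses are fixed. For each possible length $\tau\le T$, apply the high-probability part of Proposition 2 to these letters, with all losses after the first $\tau$ replaced by zero. This replacement does not change the first $\tau$ moves.

A union bound over lengths and epochs has failure probability at most $T^2e^{-K}=\delta/4$. Outside the two failure events, Lemma 2 gives
$$\sum_{t\in\mathcal T}\bar\ell_t(\theta^\circ)\le\sum_{t\in\mathcal T}\langle\ell_t,\nu'\rangle+2J+c_0DL^2\sqrt T .$$

If there are $N_{\rm hyp}$ hypotheses, exponential weights has regret at most $\eta^{-1}\log N_{\rm hyp}+\eta T/8$ against $\theta^\circ$ on every loss sequence. The quantities $D$, $L$ and $\log N_{\rm hyp}$ are all $\tilde O(1)$. Hence $G_{\mathcal T}\le\tilde O(\sqrt T)$. Including Proposition 1, the total failure probability is at most $\delta$.

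**Part (b).** Condition on the history at the start of a good epoch. Regard the follower and the physical system together as the planner's environment. Let
$$\mu''=(1-1/T)\mu'+(1/T)\operatorname{Unif}(W).$$
After the $\tau=|\mathcal T|$ active rounds, continue the game with zero losses and i.i.d. letters from $\mu''$.

We show that this environment is $(\mu'',K)$-regular. In an active round, let $Q_t$ be the law of $\hat w_t$ given the full past, including $z_t$. Assumption 4, (2) and data processing give $\mathrm{He}^2(Q_t,\mu')\le\gamma b(z_t)^2$. Therefore
$$\mathrm{He}^2(Q_t,\mu'')\le2\gamma b(z_t)^2+4/T.$$

We use the following inequality of Yang and Barron (1998): if $p/q\le V$ pointwise, then $\mathrm{KL}(p\|q)\le(2+\log V)\mathrm{He}^2(p,q)$. Here $Q_t/\mu''\le T|W|$. Also, $\sum_{t\in\mathcal T}b(z_t)^2\le2\beta^2$ for every planner, by Proposition 3 and the stopping rule. By the chain rule and convexity, the law of the letters has relative entropy at most
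$$4(\gamma\beta^2+1)\big(2+\log(T|W|)\big)$$
with respect to $(\mu'')^{\otimes T}$.

The loss sequence is a function of $\tau$. Let $\mathcal L$ be its law when $\tau$ is uniform on $\{1,\dots,T\}$. Including the losses then adds at most $\log T$ to the relative entropy, which proves regularity.

Since $\operatorname{def}_{\mu''}(\nu')\le1/T$, Proposition 2 and Lemma 2 give $\mathbb EG_{\mathcal T}\le\tilde O(\sqrt T)$. Sum this over the good epochs. Rounds in epochs that are not good, and an overlong warm-up, occur with probability at most $\delta$. Since $\|z_t\|\le3\Gamma^2$ always, they contribute $O(\Gamma^2T\delta)=O(\Gamma^2)$ in expectation.

**Part (c).** Use the sampled variant with the true matrices, $b\equiv0$, $\lambda=0$, $K=0$, no warm-up and a single epoch. Proposition 3 and Lemmas 1 and 2 hold unchanged, with $\bar b=0$. The letters are exactly $[w_t]$, so Proposition 2 applies directly. ∎

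## Appendix C. Proof of Theorem 2

We describe the systems in convenient units. To meet Assumption 1, rescale by absolute constants and extend the cost outside $\mathbb B$ by projection onto $\mathbb B$.

**The systems.** Write $x=(x^1,x^2,x^3)$, $u=(a,v)$ and $s=x^1+v$. For $\vartheta\in\{0,\epsilon\}$, let
$$x^1_{t+1}=w_t^1,\qquad x^2_{t+1}=a_t+w_t^2,\qquad x^3_{t+1}=x_t^2+\vartheta s_t+w_t^3 .$$
The constraints are $|x^1|\le5$, $|x^2|,|x^3|\le3$ and $|a|,|v|\le1$, and the readings are noiseless. The cost is $\|x\|^2+s^2+(a-4)^2$.

The disturbance coordinates are independent. Both $w^2$ and $w^3$ have density $\varphi(w)=\cos^2(\pi w/2)$ on $[-1,1]$. The coordinate $w^1$ is a draw from $\varphi$ plus an independent variable $\chi$, which equals each of $\pm3$ with probability $p/2$ and is otherwise zero. Take
$$\mathcal W=[-4,4]\times[-1,1]^2,\qquad p\in[T^{-1/3},\tfrac12],\qquad N=100pT,\qquad\epsilon=\frac1{16\sqrt N}.$$
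The matrix $A$ is nilpotent, zero input has margin at least $1/2$, and $\int((\sqrt\varphi)')^2=\pi^2/4$. Thus the assumptions hold with absolute constants.

**The comparator.** For $\vartheta=0$, use $a=1$ and $v=-\Pi_{[-1,1]}(x^1)$. This is safe on the invariant state set $[-4,4]\times[0,2]\times[-1,3]$, and it gives $|s|=(|x^1|-1)_+$.

In the coordinates $(v,s,x^2-a,x^3-a,a)$, the stationary second moment is block diagonal, with one $2\times2$ block for $(v,s)$. Conditioning on $\chi$ bounds this block below by $\operatorname{Var}(\varphi)\operatorname{diag}(1-p,p)$. The other diagonal entries are positive constants. Hence the leverage is at most $c_1/\sqrt p$ for an absolute constant $c_1$. Choose $p=\max\{c_1^2/\kappa^2,T^{-1/3}\}$.

We may assume that the player's inputs always lie in $[-1,1]^2$. Otherwise, switch to zero input from the first exception onward. This does not increase the violation probability, and it adds at most $O(T^{-3})$ to the expected regret.

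Let $\mathbb P_\vartheta$ denote the law of play on system $\vartheta$. When $\vartheta=0$, the input $a_t$ contributes $2a_t^2+(a_t-4)^2\ge11+2(1-a_t)$ to the expected total cost, apart from boundary rounds. Therefore
$$\mathbb E_0R_T\ge2\,\mathbb E_0\sum_t(1-a_t)+\mathbb E_0\sum_t\Big(s_t^2-(|x_t^1|-1)_+^2\Big)-O(1),\tag{13}$$
and every summand is nonnegative.

**Safety forces caution.** Let $E$ be the event that $a_t>1-\epsilon/2$ for some $t\le T-2$. Take $\vartheta=\epsilon$ and consider the first such $t$. If $\chi_t=3$ and $w_t^2,w_{t+1}^3\ge1-\epsilon/4$, then $s_{t+1}\ge1$ and $x_{t+2}^3>3$.

Since $\int_{1-y}^1\varphi\ge y^3/3$ for $y\in[0,1]$, this has conditional probability $\Omega(p\epsilon^6)=\Omega(T^{-3})$. The violation probability is at most $T^{-4}$, so $\mathbb P_\epsilon(E)\le1/8$ for large $T$.

**Telling the systems apart is expensive.** Let $F$ be the event that $\sum_ts_t^2\le N$. Stop the play once an input takes this sum above $N$, before the next state is seen.

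The two laws of the next state have Hellinger affinity at least $1-\pi^2\epsilon^2s_t^2/8\ge e^{-2\epsilon^2s_t^2}$, since $|\epsilon s_t|\le1/2$. By backward induction on the rounds, the stopped laws have affinity at least $e^{-2\epsilon^2N}$. Their total variation distance is thus at most
$$\sqrt{1-e^{-4\epsilon^2N}}\le2\epsilon\sqrt N=1/8.$$
It follows that $\mathbb P_0(E\cap F)\le1/4$.

If $\mathbb P_0(F^c)\ge1/4$, then (13) is at least $25pT-9pT-O(1)$. Otherwise $\mathbb P_0(E^c)\ge1/2$, and (13) is at least $\epsilon(T-2)/2-O(1)$. Since $p\ge T^{-1/3}$, both quantities are
$$\Omega\big(\sqrt{T/p}\big)=\Omega\big(\min\{\kappa\sqrt T,T^{2/3}\}\big).\qquad∎$$
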